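# ONE INEQUALITY FOR GREEDY DIH CURRICULA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the approximation bound for DIHCL-Greedy, the curriculum learning algorithm based on *dynamic instance hardness* (DIH). The algorithm repeatedly selects the $k$ of $n$ samples whose last observed gains under an unknown diminishing-returns function are largest. Its bound has two factors, $(1-e^{-1})/k$ and $k/(2n)$, which the original proof treats separately using two auxiliary curricula. We obtain both from one inequality: the algorithm is within a factor $1-e^{-1}$ of optimal, up to an additive term independent of the horizon. For the algorithm as printed, this gives the bound in full. The original proof assumes a different warm start, a sweep through the data in batches of size $k$. For that variant, we show that the second factor is false when $k<n$ and $k^3>2n^2$, and we prove the bound for all other $n$ and $k$.

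## 1 INTRODUCTION

We revisit the main theorem of Zhou et al. (2019), which bounds the quality of a curriculum chosen from outdated feedback. A curriculum is a sequence $S_{1:T}=(S_1,\dots,S_T)$ of subsets, or batches, of a training set $V=[n]$. The DIH of a sample $i$ is modeled as its marginal gain $f(i|x)$ under a function $f$ of the vector $x$ that counts earlier selections. Identifying each set with its indicator vector, the value of a curriculum is

$$g(S_{1:T})=\sum_{t=1}^T\sum_{i\in S_t}f(i\,|\,S_1+\dots+S_{t-1}).\tag{1}$$

Two things separate this problem from ordinary greedy maximization. The algorithm ranks samples by old gains. Also, $g$ counts shared gain several times when the samples in a batch are redundant.

We show that each effect costs only an additive term. For the first, we run the usual greedy recurrence on the old gains themselves, so no curriculum built from current gains is needed. For the second, the overcount in a batch is at most the drop in the gains of its samples, and these drops telescope. Adding the two estimates gives one inequality, and both factors follow from it by arithmetic.

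### 1.1 RELATED WORK

The recurrence that produces $1-e^{-1}$ is due to Nemhauser et al. (1978). Soma & Yoshida (2015) study the corresponding maximization problem on the integer lattice. Using old gains as upper bounds on current gains goes back to the lazy greedy algorithm of Minoux (1978). For $k=1$ and separable $f$, our setting is a noiseless decaying bandit. There, Heidari et al. (2016) show that choosing the best last observed reward has regret independent of the horizon (see also Seznec et al., 2019).

The closest work is Appendix A of Zhou et al. (2019), the only earlier proof of the bound that we know. It passes from the algorithm to an oracle curriculum that sees current gains. It then analyzes the oracle twice: by a recurrence for the first factor, and by comparison with the curriculum $(V,\dots,V)$ for the second. We keep its idea of charging each score to the previous selection of the same sample. The $\sigma$ part of our Lemma 2 also appears there, as Eqs. (30)–(33), with a longer derivation. Our proof differs in three ways: (1) it uses neither auxiliary curriculum; (2) one argument gives both factors; and (3) it avoids a false estimate of the warm-start loss, identified in Appendix B. No result from these papers is assumed.

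## 2 GREEDY DIH CURRICULA

### 2.1 PROBLEM FORMULATION

Let $n=mk$ for positive integers $m$ and $k$. Let $f:\mathbb Z_{\ge0}^V\to\mathbb R_{\ge0}$ be monotone with $f(0)=0$, and write $f(i|x)=f(x+e_i)-f(x)$. We assume *diminishing returns* (DR): $f(i|x)\ge f(i|y)$ whenever $x\le y$. Set

$$v=f(V),\qquad \sigma=\sum_{i\in V}f(i|0),\qquad C_{f,m}=m\min_{A_{1:m}}g(A_{1:m}),$$

where the minimum is over ordered partitions of $V$ into $m$ batches of size $k$.

Inserting the elements of a multiset $A$ one at a time and applying DR gives

$$\sum_{i\in A}f(i|x+A)\ \le\ f(x+A)-f(x)\ \le\ \sum_{i\in A}f(i|x),\tag{2}$$

where the sums count multiplicity. It also gives $f(x+A)-f(x)\le f(A)$, so a single batch raises $f$ by at most $v$. The right side of Eq. (2) shows that every curriculum satisfies $g(S_{1:T})\ge f(S_1+\dots+S_T)$. In particular,

$$\sigma\ge v,\qquad C_{f,m}\ge mv.\tag{3}$$

### 2.2 THE ALGORITHM AND ITS WARM START

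From now on, $S_{1:T}$ is the curriculum of DIHCL-Greedy and $x_t=S_1+\dots+S_t$. If $s$ is the last step before $t$ at which $i$ was selected, the *score* of $i$ at step $t$ is the gain observed then, $r_t(i)=f(i|x_{s-1})$. We use only that

$$f(i|x_{t-1})\le r_t(i)\le f(i|x_{s-1}),\tag{4}$$

so the convention $r_t(i)=f(i|x_s)$ of the original appendix is covered too.

After a warm start, $S_t$ consists of $k$ samples of highest score, with ties broken arbitrarily. Zhou et al. (2019) describe the warm start in two ways, and we treat both.

- **Full start** (their Algorithm 1). Here $S_t=V$ for $t\le T_0$, where $T_0\ge1$. We set $p=1$.
- **Sweep** (the proof of their Lemma 1). Here $S_1,\dots,S_m$ partition $V$ into batches of size $k$. We set $p=m$.

In both cases $x_p=V$, and for every $t>p$ the batch $S_t$ contains $k$ samples of highest score.

## 3 APPROXIMATION BOUND

Let $T\ge1$, and let $S^*_{1:T}$ be any curriculum with $|S_t^*|\le k$ for all $t$. Eq. (5) below is Theorem 1 of Zhou et al. (2019).

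**Theorem 1.** *With the full start, DIHCL-Greedy satisfies*

$$g(S_{1:T})+C_{f,m}\ \ge\ \max\left\{\frac{1-e^{-1}}{k},\frac{k}{2n}\right\}g(S^*_{1:T}).\tag{5}$$

*With the sweep, the bound with the first factor always holds, and Eq. (5) holds whenever $m=1$ or $k\le2m^2$.*

The condition for the sweep cannot be relaxed.

**Proposition 1.** *If $m\ge2$ and $k>2m^2$, then every fixed sweep violates Eq. (5) for some $f$, $T$ and $S^*_{1:T}$.*

We derive Theorem 1 from the following inequality, which holds for all $k$ and $m$.

**Theorem 2.** *With either warm start,*

$$g(S^*_{1:T})\ \le\ \frac{e}{e-1}\,g(S_{1:T})+pv+\min\{\sigma,kv\}.\tag{6}$$

The term $pv$ pays for observing every sample once, and the last term pays for redundancy within batches. Neither depends on $T$. Appendix A proves the two theorems. Appendix B treats runs that stop in the middle of the sweep and proves Proposition 1.

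## A PROOFS

Write $G=g(S_{1:T})$, $G^*=g(S^*_{1:T})$, $y_t=S_1^*+\dots+S_t^*$ and $c=e/(e-1)$. Note that $3/2<c<2$. We first bound $f(y_T)$ in terms of $G$.

**Lemma 1.** $f(y_T)\le cG+pv$.

*Proof.* Let $\Delta=f(y_T)-pv$. We may assume $\Delta>0$, which forces $T>p$ because $f(y_T)\le Tv$. Run the algorithm for one extra step. For the $N=T-p+1$ steps $t=p+1,\dots,T+1$, put

$$R_t=\sum_{i\in S_t}r_t(i),\qquad P_t=P_{t-1}+R_t,\qquad P_p=0.$$

By Eq. (4), each score in these sums is at most the term of $G$ earned at the previous selection of the same sample. No term is used twice, so $P_{T+1}\le G$.

Eq. (4) and the selection rule give $\sum_{i\in A}f(i|x_{t-1})\le R_t$, both for $A=S_t$ and for every set $A$ of size at most $k$. By Eq. (2), the first case yields $f(x_{t-1})\le v+P_{t-1}$, and the second yields $f(x_{t-1}+y_N)\le f(x_{t-1})+NR_t$. The last $p-1$ batches of $S^*_{1:T}$ raise $f$ by at most $(p-1)v$. Hence

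$$\Delta\ \le\ f(y_N)-v\ \le\ f(x_{t-1}+y_N)-v\ \le\ P_{t-1}+NR_t.$$

Equivalently, $\Delta-P_t\le(1-1/N)(\Delta-P_{t-1})$. After $N$ steps we have $\Delta-G\le\Delta-P_{T+1}\le\Delta/e$, so $\Delta\le cG$. $\square$

Next we bound $G^*$ in terms of $f(y_T)$. Let $U_t=S_1^*\cup\dots\cup S_t^*$, with $U_0=\emptyset$. For $i\in U_T$, let $d_i$ be the term of $G^*$ earned at the first selection of $i$.

**Lemma 2.** $G^*\le f(y_T)+\min\{\sigma,kv\}$.

*Proof.* The left side of Eq. (2) gives

$$G^*-f(y_T)\ \le\ \sum_{t=1}^T\sum_{i\in S_t^*}\big[f(i|y_{t-1})-f(i|y_t)\big]\ \le\ \sum_{i\in U_T}d_i.$$

The second inequality holds because, for fixed $i$, the brackets are distinct drops of a nonnegative, nonincreasing sequence that starts at $d_i$.

By DR, $\sum_i d_i\le\sigma$. Moreover, at most $k$ samples first appear at step $t$, and each of them has $d_i\le f(i|U_{t-1})\le f(U_t)-f(U_{t-1})$. Thus $\sum_i d_i\le kf(U_T)\le kv$. $\square$

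Adding Lemmas 1 and 2 proves Theorem 2.

*Proof of Theorem 1.* Write $C=C_{f,m}$. The two factors in Eq. (5) amount to

$$G^*\le ck(G+C)\qquad\text{and}\qquad G^*\le2m(G+C).$$

Suppose $m\ge2$. We substitute into Eq. (6), using Eq. (3).

- *First factor, either start.* Since $p+k\le m+k\le\frac32km$, we get $G^*\le cG+\frac32kC\le ck(G+C)$.
- *Second factor, full start.* The first step earns $\sigma$, so $v\le\sigma\le G$. Hence $G^*\le(c+2)G\le2mG$.
- *Second factor, sweep with $k\le2m^2$.* Here $kv\le2mC$. If $T\ge m$, then $v\le f(x_T)\le G$, so $G^*\le(c+m)G+2mC\le2m(G+C)$. If $T<m$, then Lemma 3 below gives $G^*\le2m^2v\le2mC$.

If $m=1$, every $S_t$ equals $V$, so $\sigma\le G$ and $f(y_T)\le f(x_T)\le G$. Lemma 2 gives $G^*\le2G$, which implies both bounds for $k\ge2$. For $k=1$ we have $G^*=f(y_T)\le G$. $\square$

*Remarks.* For the full start, the proof gives $G\ge G^*/4$ for all $k$ and $n$, with no additive term. For the sweep, monotonicity gives $G\le kf(x_T)$, so Lemma 1 yields $f(x_T)+C/k\ge\frac{1-e^{-1}}{k}f(y_T)$. This implies Corollary 1 of Zhou et al. (2019) for the sweep, even where Eq. (5) fails.

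## B THE SWEEP (CONT.)

A run with $T<m$ stops before its warm start is complete. It is covered by the following estimate, which does not involve the algorithm.

**Lemma 3.** $G^*\le\max\{k,T\}\,v$.

*Proof.* Fix $t$. Let $A=U_t\setminus U_{t-1}$, $\delta=f(U_t)-f(U_{t-1})$, $b_i=f(i|U_t)$ and $b=\sum_{i\in A}b_i$. The left side of Eq. (2) gives $b\le\delta$. For $i\in A$, applying it to $A\setminus\{i\}$ at $x=U_{t-1}+e_i$ gives

$$b-b_i\le\delta-f(i|U_{t-1})\le\delta-d_i.$$

So the first selection of $i$ earns at most $b_i+(\delta-b)$, and by DR each later selection earns at most $b_i$. Over the whole curriculum, the samples of $A$ therefore earn at most $k(\delta-b)+Tb\le\max\{k,T\}\delta$. Summing over $t$ proves the claim. $\square$

We finish with the hard case.

*Proof of Proposition 1.* For a set $W\subseteq V$ of size $k$, let

$$f(x)=\min\Big\{1,\sum_{i\in W}x(i)\Big\}.$$

This function is normalized, monotone and DR, with gains at most $1$ and $v=1$. Since $m\ge2$, some partition has exactly one element of $W$ in its first batch. That partition has value $1$, so $C_{f,m}=m$ by Eq. (3). Taking $S_1^*=W$ gives $G^*=k$.

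Choose $W$ disjoint from $S_1$ and let $T=1$. Then $G=0$, and Eq. (5) would require $m\ge k/(2m)$, contrary to $k>2m^2$. $\square$

*Remarks.* The failure is not confined to short runs. If instead $|W\cap S_1|=1$, then $G=1$ for every $T$, and Eq. (5) fails whenever $k>2m(m+1)$. For $n=26$ and $k=13$, it reads $3\ge13/4$. The faulty step is in the proof of Lemma 1 of Zhou et al. (2019), which bounds the oracle's gains over the first $m$ steps by $mf(V)$. Here the oracle earns $k>m$ in its first step alone.

Shuffling the data restores the second factor in expectation for all $k$. If $S_1$ is uniformly random, then $\mathbb E[G]\ge\sigma/m$. For $m\ge2$, Eq. (6) then gives $G^*\le(c+m)\,\mathbb E[G]+C_{f,m}\le2m\,(\mathbb E[G]+C_{f,m})$.
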